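# A Short Convergence Proof for Multilevel Iterated Shrinkage in $l_1$ Penalized Least-Squares Minimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—The multilevel method of Treister and Yavneh minimizes an $l_1$ penalized least-squares functional by applying shrinkage iterations to a hierarchy of sub-dictionaries. Their convergence theorem assumes a compact initial level set and a relaxation that reduces the functional by at least a fixed multiple of the squared norm of the shortest subgradient. It concludes that the functional values tend to the minimum and that every limit point is a minimizer. We prove this theorem in a few lines from the definition of a subgradient. We also show that, for a positive penalty and an over-complete dictionary, no relaxation satisfies the original assumption. Our proof applies equally under a weaker assumption, which we verify for three standard shrinkage methods with suitable step sizes and nonzero dictionary columns.**

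## I. Introduction

Sparse representations are a basic tool in signal processing and statistics. Given a signal $\mathbf y\in\mathbb R^n$ and a dictionary $A\in\mathbb R^{n\times m}$, typically with $m>n$, such a representation is often computed by solving

$$
\min_{\mathbf x\in\mathbb R^m}F(\mathbf x),\qquad F(\mathbf x)=\tfrac12\|A\mathbf x-\mathbf y\|^2+\mu\|\mathbf x\|_1, \tag{1}
$$

where $\mu\ge0$ and $\|\cdot\|$ is the Euclidean norm. Common solvers include the separable surrogate functionals method (SSF) [1], parallel coordinate descent (PCD) [2], and coordinate descent (CD) [3]. Treister and Yavneh [4] accelerate these solvers by a multilevel V-cycle. Their main theoretical result, [4, Proposition 4], asserts its convergence.

The proof in [4], which follows [2], extracts a convergent subsequence and derives a contradiction by comparing subgradients along it with those at its limit. The closest later result is due to Treister, Turek and Yavneh [5, Theorem 4.7], for smooth convex data terms and a specific family of relaxations. Its proof follows the inner iterates through all levels, shows that they share subsequential limits, and invokes the outer semicontinuity of the sub-differential. Other approaches need additional structure. The spacer-step theorem [6], [7] requires a closed iteration map, and the short descent argument of [8, Theorem 3.2] rests on the Kurdyka–Łojasiewicz property. The analysis in [9] treats a different multigrid method under strong convexity.

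This paper gives a direct proof of [4, Proposition 4] that needs none of these tools. We look at one point in each cycle, the input of its last relaxation. The supporting hyperplanes of $F$ at these points become horizontal, so their limiting height is a lower bound for $F$. The underlying principle is classical: a bounded sequence with vanishing subgradients minimizes a convex function. See [10] for a discussion, and [11], [12] for the use of approximate subgradients in descent methods. Our contribution is to apply it at this point of the cycle, where no comparison between the positions of different iterates is needed.

The complete proof is in Section III-B. Section IV, on which that proof does not depend, shows that the assumption of [4] cannot hold when $\mu>0$ and $m>n$. It then carries the proof over to relaxations used in practice.

## II. Subgradients and iterated shrinkage methods

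By definition, $\mathbf g$ belongs to the sub-differential $\partial F(\mathbf x)$ if

$$
F(\mathbf u)\ge F(\mathbf x)+\mathbf g^T(\mathbf u-\mathbf x)\qquad\forall\,\mathbf u\in\mathbb R^m. \tag{2}
$$

Thus $0\in\partial F(\mathbf x)$ says exactly that $\mathbf x$ is a minimizer. For (1), this set has the familiar form

$$
\begin{aligned}
\partial F(\mathbf x)&=\{A^T(A\mathbf x-\mathbf y)+\mu\mathbf z:\ \mathbf z\in\mathcal A(\mathbf x)\},\\
\mathcal A(\mathbf x)&=\{\mathbf z\in[-1,1]^m:\ \mathbf z^T\mathbf x=\|\mathbf x\|_1\}.
\end{aligned} \tag{3}
$$

One step $T$ of an iterative solver is called a *relaxation*. In the terminology of [4], $T$ is a *memory-less monotonic iteration* (MLMI) if, for some $K>0$,

$$
F(\mathbf x)-F(T(\mathbf x))\ge K\min_{\mathbf g\in\partial F(\mathbf x)}\|\mathbf g\|^2\qquad\forall\,\mathbf x\in\mathbb R^m. \tag{4}
$$

No continuity of $T$ is assumed.

## III. Convergence of the multilevel approach

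### A. Definition of the V-cycle

Algorithm 1 restates the cycle of [4]. Each level has a functional of the form (1), with the same $\mathbf y$ and $\mu$ and with a subset of the columns of $A$.

> **Algorithm 1:** $\mathbf x\leftarrow\text{V-cycle}(A,\mathbf x,\mathbf y,\nu)$
>
> 1) Select an index set $\mathcal C\supseteq\operatorname{supp}(\mathbf x)$. Form $A_c$ and $\mathbf x_c$ from the columns and entries indexed by $\mathcal C$.
> 2) **If** the lowest level has been reached, replace $\mathbf x_c$ by a minimizer of (1) with dictionary $A_c$. **Else** set $\mathbf x_c\leftarrow\text{V-cycle}(A_c,\mathbf x_c,\mathbf y,\nu)$.
> 3) Set $\mathbf x$ equal to $\mathbf x_c$ on $\mathcal C$ and to zero elsewhere.
> 4) Relax $\mathbf x$ $\nu$ times, using the dictionary $A$.

In [4], $\mathcal C$ consists of the support and the atoms most correlated with the residual, about half of the columns in all. The recursion ends when $\mathcal C$ is small or equals the support. Our results hold for any selection rule with $\mathcal C\supseteq\operatorname{supp}(\mathbf x)$ and finitely many levels in each cycle.

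### B. The convergence theorem

The following statement is [4, Proposition 4].

*Proposition 1: (Convergence.)* Let $\mathbf x^{k+1}=\text{V-cycle}(A,\mathbf x^k,\mathbf y,\nu)$, with $\nu\ge1$ MLMI relaxations on each level. Suppose that $\mathcal R=\{\mathbf x:F(\mathbf x)\le F(\mathbf x^0)\}$ is compact. Then every limit point $\mathbf x^*$ of $\{\mathbf x^k\}$ satisfies $0\in\partial F(\mathbf x^*)$, and $F(\mathbf x^k)\to F(\mathbf x^*)=\min F$.

*Proof:* No operation in a cycle increases the functional. Indeed, Steps 1 and 3 only delete or insert zero entries, which changes neither $A\mathbf x$ nor $\|\mathbf x\|_1$, and every other operation is a minimization or a relaxation.

Let $\mathbf q^k$ be the input of the last relaxation of the cycle, so that $\mathbf x^{k+1}=T(\mathbf q^k)$. By (4), some $\mathbf g^k\in\partial F(\mathbf q^k)$ satisfies

$$
F(\mathbf x^{k+1})+K\|\mathbf g^k\|^2\le F(\mathbf q^k)\le F(\mathbf x^k). \tag{5}
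$$

Since $F\ge0$, the values $F(\mathbf x^k)$ decrease to a limit $\ell$, and (5) forces $F(\mathbf q^k)\to\ell$ and $\mathbf g^k\to0$. The points $\mathbf q^k$ lie in the bounded set $\mathcal R$. Hence, for every fixed $\mathbf u$, (2) gives

$$
F(\mathbf u)\ge F(\mathbf q^k)+(\mathbf g^k)^T(\mathbf u-\mathbf q^k)\longrightarrow\ell. \tag{6}
$$

Thus $\ell=\inf F$. Any limit point $\mathbf x^*$ has $F(\mathbf x^*)=\ell$ by continuity, so it is a minimizer and $0\in\partial F(\mathbf x^*)$. ∎

*Remark 1:* Compactness of $\mathcal R$ is automatic for $\mu>0$, because $\mu\|\mathbf x\|_1\le F(\mathbf x)$. Also, only the last relaxation of each cycle needs to satisfy (4). The preceding operations may be arbitrary as long as they do not increase the functional. This includes an inexact, monotone solution of the lowest-level problem.

*Remark 2:* The proof avoids two steps of [4] that need repair. First, inequality (17) there controls the subgradients at the point obtained after the low-level correction, but it is then applied to those at $\mathbf x^k$. Second, the least subgradient norm is asserted to equal its value at the limit point for infinitely many iterates, which does not follow from convergence of the subsequence. In (5) and (6), subgradients are used only at $\mathbf q^k$.

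## IV. The assumption on the relaxation

### A. A limitation of the MLMI condition

Near a minimizer with a zero entry, the left-hand side of (4) is at most the small gap $F(\mathbf x)-\min F$, while the right-hand side need not be small. A related defect of subgradient-based inexactness tests is noted in [13]. Below, $\mathbf a_i$ denotes the $i$-th column of $A$.

*Proposition 2: (Non-existence.)* Let $\mu>0$. If some minimizer of $F$ has a zero entry, then no map $T$ satisfies (4). Such a minimizer exists whenever $m>n$.

*Proof:* Let $\mathbf x^*$ be a minimizer with $x_i^*=0$, and choose $\sigma=\pm1$ with $\sigma\mathbf a_i^T(A\mathbf x^*-\mathbf y)\ge0$. For $t>0$, obtain $\mathbf x(t)$ from $\mathbf x^*$ by changing its $i$-th entry to $\sigma t$. By (3), every $\mathbf g\in\partial F(\mathbf x(t))$ has

$$
\sigma g_i=\sigma\mathbf a_i^T(A\mathbf x^*-\mathbf y)+t\|\mathbf a_i\|^2+\mu\ge\mu.
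$$

So (4) would imply $F(\mathbf x(t))-F(\mathbf x^*)\ge K\mu^2$, which fails as $t\to0$.

Now let $m>n$, and choose $\mathbf v\ne0$ with $A\mathbf v=0$. Suppose that a minimizer $\mathbf x^*$ has no zero entry. The function $t\mapsto F(\mathbf x^*+t\mathbf v)$ is affine on the maximal closed interval about $0$ on which no entry reverses its sign. It is minimal at the interior point $0$, so it is constant there. Since $\mathbf v\neq0$, the interval has a finite endpoint, which gives a minimizer with a zero entry. ∎

For such problems, then, neither SSF nor any other method is an MLMI. The proof of Proposition 1 makes no use of this fact, and we show next that it survives a correction of the assumption.

### B. A weaker condition with the same proof

We replace the constraint $\mathbf z^T\mathbf x=\|\mathbf x\|_1$ in (3) by a penalty. For $\mathbf z\in[-1,1]^m$, put

$$
\mathbf g_{\mathbf z}(\mathbf x)=A^T(A\mathbf x-\mathbf y)+\mu\mathbf z,\qquad
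\varepsilon_{\mathbf z}(\mathbf x)=\mu\left(\|\mathbf x\|_1-\mathbf z^T\mathbf x\right)\ge0.
$$

We call $T$ a *weak MLMI* if, for some $K>0$,

$$
F(\mathbf x)-F(T(\mathbf x))\ge K\min_{\mathbf z\in[-1,1]^m}\left\{\|\mathbf g_{\mathbf z}(\mathbf x)\|^2+\varepsilon_{\mathbf z}(\mathbf x)\right\}\qquad\forall\,\mathbf x\in\mathbb R^m. \tag{7}
$$

Every MLMI is a weak MLMI, because $\varepsilon_{\mathbf z}(\mathbf x)=0$ for $\mathbf z\in\mathcal A(\mathbf x)$. Measures of this kind are standard in bundle methods [12], and the minimum in (7) is a dual form of the proximal-gradient measure in [14].

The function $F-\varepsilon_{\mathbf z}$ is quadratic, with gradient $\mathbf g_{\mathbf z}$ and Hessian $A^TA$. Therefore

$$
F(\mathbf u)-F(\mathbf x)=\mathbf g_{\mathbf z}(\mathbf x)^T(\mathbf u-\mathbf x)+\tfrac12\|A(\mathbf u-\mathbf x)\|^2+\varepsilon_{\mathbf z}(\mathbf u)-\varepsilon_{\mathbf z}(\mathbf x). \tag{8}
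$$

*Proposition 3: (Convergence Under the Weaker Condition.)* Proposition 1 remains true with weak MLMI relaxations in place of MLMI relaxations.

*Proof:* Define $\mathbf q^k$ as before. Let $\mathbf g^k=\mathbf g_{\mathbf z}(\mathbf q^k)$ and $\varepsilon_k=\varepsilon_{\mathbf z}(\mathbf q^k)$, where $\mathbf z$ attains the minimum in (7) at $\mathbf q^k$. Then (5) holds with $\|\mathbf g^k\|^2+\varepsilon_k$ in place of $\|\mathbf g^k\|^2$. Hence $F(\mathbf q^k)\to\ell=\lim F(\mathbf x^k)$, $\mathbf g^k\to0$ and $\varepsilon_k\to0$. Dropping two nonnegative terms from (8) gives

$$
F(\mathbf u)\ge F(\mathbf q^k)+(\mathbf g^k)^T(\mathbf u-\mathbf q^k)-\varepsilon_k\longrightarrow\ell. \tag{9}
$$

So $\ell=\inf F$, and every limit point is a minimizer by continuity. ∎

### C. Relaxations that satisfy the weaker condition

Let $\mathcal S_q(t)=\operatorname{sign}(t)\max(0,|t|-q)$, and assume that $A$ has no zero column. SSF, PCD and CD compute a direction $\mathbf d$ by

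$$
x_i+d_i=\mathcal S_{\mu/H_{ii}}\left(x_i-\frac{\mathbf a_i^T(A\mathbf x-\mathbf y)+\sum_{j<i}H_{ij}d_j}{H_{ii}}\right),\qquad i=1,\dots,m.
$$

Here $H=cI$ for SSF and $H=D=\operatorname{diag}(A^TA)$ for PCD. For CD, $H$ is the lower triangle of $A^TA$, including the diagonal. If $p=\mathcal S_q(t)$, then $t-p=qz$ for some $z\in[-1,1]$ with $zp=|p|$. All three methods therefore have the matrix-splitting form (cf. [15])

$$
A^T(A\mathbf x-\mathbf y)+H\mathbf d+\mu\mathbf z=0,\qquad\mathbf z\in\mathcal A(\mathbf x+\mathbf d). \tag{10}
$$

*Proposition 4: (Sufficient Decrease.)* Let $H$, $\alpha\in(0,1]$ and $\gamma>0$ satisfy

$$
\mathbf v^TH\mathbf v-\tfrac\alpha2\|A\mathbf v\|^2\ge\gamma\|\mathbf v\|^2\qquad\forall\,\mathbf v\in\mathbb R^m. \tag{11}
$$

Suppose that for every $\mathbf x$ we have $F(T(\mathbf x))\le F(\mathbf x+\alpha\mathbf d)$, with $\mathbf d$ as in (10). Then $T$ is a weak MLMI with $K=\alpha\min\{1,\gamma/\|H\|^2\}$.

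*Proof:* Take $\mathbf z$ from (10), so that $\mathbf g_{\mathbf z}(\mathbf x)=-H\mathbf d$. The convex function $\varepsilon_{\mathbf z}$ vanishes at $\mathbf x+\mathbf d$, hence $\varepsilon_{\mathbf z}(\mathbf x+\alpha\mathbf d)\le(1-\alpha)\varepsilon_{\mathbf z}(\mathbf x)$. By (8) and (11),

$$
\begin{aligned}
F(\mathbf x)-F(\mathbf x+\alpha\mathbf d)
&\ge\alpha\,\mathbf d^TH\mathbf d-\tfrac{\alpha^2}2\|A\mathbf d\|^2+\alpha\,\varepsilon_{\mathbf z}(\mathbf x)\\
&\ge\alpha\left(\gamma\|\mathbf d\|^2+\varepsilon_{\mathbf z}(\mathbf x)\right).
\end{aligned}
$$

Since $\|\mathbf g_{\mathbf z}(\mathbf x)\|\le\|H\|\,\|\mathbf d\|$, (7) follows. ∎

Let $\rho$ be the largest eigenvalue of $A^TA$ and let $\delta=\min_i\|\mathbf a_i\|^2$, so that $0<\delta\le\rho$. Condition (11) holds with the following parameters.

| Relaxation | $\alpha$ | $\gamma$ |
|---|---|---|
| SSF with $c>\rho/2$ | $1$ | $c-\rho/2$ |
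| PCD with exact line search | $\delta/\rho$ | $\delta/2$ |
| CD, with unit step or exact line search | $1$ | $\delta/2$ |

The first two rows follow from $\|A\mathbf v\|^2\le\rho\|\mathbf v\|^2$. The third follows from $H+H^T=A^TA+D$. An exact line search whose range contains $\alpha$ does at least as well as the step $\alpha$. Deleting columns neither increases $\rho$ nor decreases $\delta$, so the same parameters serve on every level. Consequently, for $\mu>0$ and any dictionary without zero columns, Proposition 3 applies to each of these relaxations from every initial guess.

*Remark 3:* The argument also replaces the subsequence analysis in [5, Lemma 4.2 and Theorem 4.7]. Let $F=f+\mu\|\cdot\|_1$, with $f$ convex and differentiable on $\mathbb R^m$ and $\mathcal R$ compact, and suppose that no step of the cycle increases $F$. Let the last relaxation be $\mathbf x^{k+1}=\mathbf q^k+\alpha_k\mathbf d^k$, where $\mathbf d^k$ solves (10) at $\mathbf q^k$, with gradient $\nabla f(\mathbf q^k)$ and uniformly bounded matrices $H_k$. Assume, as that analysis does, that $\inf_k\alpha_k>0$ and that this step reduces $F$ by at least a fixed positive multiple of $\|\alpha_k\mathbf d^k\|^2$. Then $\mathbf d^k\to0$, so

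$$
\mathbf g^k=-H_k\mathbf d^k\to0,\qquad \varepsilon_k=\varepsilon_{\mathbf z}(\mathbf q^k)-\varepsilon_{\mathbf z}(\mathbf q^k+\mathbf d^k)\le2\mu\|\mathbf d^k\|_1\to0.
$$

Inequality (9) holds by convexity of $f$, and the conclusion of Proposition 1 follows.

## V. Conclusions and future research

The convergence theorem of [4] follows from two inequalities, (5) and (6), both taken at the input of the last relaxation of each cycle. With one additional error term, the same proof covers SSF, PCD and CD under the conditions of Section IV-C. This includes over-complete dictionaries with $\mu>0$, for which the original assumption cannot be met.

The proof uses only the monotonicity of the lower levels, so it does not explain the speedups observed in [4]. A bound that quantifies the gain from the choice of sub-dictionaries is a natural next goal.
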